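\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}

\title{Sequential Whitening Monte Carlo: Sharp $\log N$ and $\log\log N$ Evaluation Bounds for Singular Bayesian Models in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The models used in Bayesian spectral analysis are often singular: as the sample size $N$ grows, the posterior concentrates on thin, curved, and intersecting ridges.
Sequential exchange Monte Carlo was designed to sample such posteriors without parameter tuning, with cost measured in evaluations of the energy.
In this study, we determine how fast this cost must grow with $N$ when any algorithm is allowed.
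We fix a model on a cube and assume that its energy, up to an unknown constant, agrees with $NK(\theta)$ within bounded multiplicative and additive errors, where $K\ge0$ is a composition of analytic and continuous semialgebraic maps.
We construct a sampler that is given no information about $K$ and attains any fixed accuracy, for both the posterior and the free energy, with $O(\log N)$ evaluations.
If the energy is also smooth, with derivatives of size $O(N)$, then $O(\log\log N)$ exact evaluations suffice.
For sampling, neither order can be improved over its class of models.
The dimension, the modes, and the singularities thus affect only the constants, which also depend on the accuracy and are very large.
\end{abstract}

\section{Introduction}
Bayesian spectral deconvolution estimates peak parameters from the posterior distribution and selects the number of peaks from the free energy \cite{nagata2012}.
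Model selection necessarily involves candidates with too many peaks, and these candidates are singular \cite{watanabe}.
Their posteriors do not become Gaussian as the sample size $N$ grows.
They concentrate near a set with several branches, and their widths in different directions decrease as different powers of $N$.

Such posteriors are usually sampled by replica exchange \cite{hukushima} or by sequential Monte Carlo \cite{delmoral}.
Nabika et al.\ \cite{nabika} combined the two in sequential exchange Monte Carlo (SEMC), which sets each temperature and step size from the preceding samples.
They compared methods by the number of energy evaluations.
SEMC performed well without tuning but lost accuracy under strong correlations, and the authors left better updates and better intermediate distributions as future work.
In a singular model, correlations can be nonlinear and can strengthen without bound as $N$ grows.
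This raises a basic question: how many evaluations does an untuned sampler need for a singular model?

The known guarantees for tempering on multimodal energies are mostly polynomial in $N$, which plays the role of the inverse temperature.
For nondegenerate wells, the power is about four for sequential Monte Carlo with Langevin dynamics \cite{han}, two for annealed importance sampling \cite{agarwal}, and eleven for replica exchange with Metropolis updates \cite{son}.
General bounds for sequential Monte Carlo assume that the kernels mix \cite{lefay}, whereas random-walk updates slow down on thin ridges \cite{beskos}.
For arbitrary algorithms, the worst case over $C^k$ energies in dimension $d$ requires about $N^{d/k}$ evaluations \cite{holzmuller}.
Global polynomial interpolation of an analytic energy uses on the order of $(\log N)^d$ precise values.
A sharp logarithmic bound in the condition number is known for log-concave targets in fixed dimension \cite{chewi}.
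We know of no published sharp bound that covers singular models.

In this study, we answer the question for a fixed model on a cube.
We assume that the energy is comparable to $NK$, where $K$ is composed of analytic and continuous semialgebraic maps.
Our method, sequential whitening Monte Carlo (SWMC), attains any fixed accuracy with $O(\log N)$ evaluations, even if the energy itself is discontinuous.
For smooth energies with derivatives of size $O(N)$, a variant uses $O(\log\log N)$ exact evaluations.
We prove matching lower bounds for sampling, which already hold for regular unimodal models.
In terms of growth in $N$, the two problems therefore cost the same as bisection and Newton's method, respectively.
Our constants are far too large for direct practical use.

Several ingredients have precedents.
Triangular polynomial maps have served as learned proposals \cite{parno}, also along annealing sequences \cite{sharp}, and local polynomial surrogates were used in \cite{conrad}.
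Our rule for fitting a polynomial is a one-coordinate form of Taubin's criterion \cite{taubin}.
The weights follow the balance heuristic \cite{veach}, and the second lower bound adapts the idea behind the optimal order of root finding \cite{brent}.
The new point is that a bounded number of polynomial maps, updated at bounded cost per temperature, determine an adequate proposal at every singularity of the class considered.

Section 2 describes the setting.
Section 3 presents SWMC and the theorems, and Section 4 applies them to spectral deconvolution.
Sections 5 and 6 discuss the results and the remaining problems.
The appendices contain the proofs.

\section{Background}
\subsection{Bayesian Inference}
Let the parameter $\theta$ range over $[0,1]^d$.
For an error function $E$ and a prior density $p$, the energy is $H=NE-\log p$.
The posterior density and the free energy are
\begin{align}
\pi(\theta)=Z^{-1}e^{-H(\theta)},\qquad Z=\int_{[0,1]^d}e^{-H(\theta)}\,d\theta,\qquad F=-\log Z.
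\end{align}
An algorithm is given $d$ and $N\ge4$ and may evaluate $H$ at adaptively chosen points.
We work with exact real numbers.
Arithmetic, elementary functions, random draws, and the solution of a univariate polynomial equation or an eigenvalue problem of bounded size each count as one operation.

We call $K:[0,1]^d\to[0,\infty)$ \emph{admissible} if $\min K=0$ and $K$ is a composition of finitely many maps between Euclidean spaces, each of which is either continuous and semialgebraic, or real analytic near the compact set of inputs that it receives.
We use two conditions on a Borel function $H$.
\begin{itemize}
\item[(R)] For some $h\in\mathbb R$ and all $\theta$, we have $A^{-1}NK(\theta)-A\le H(\theta)-h\le ANK(\theta)+A$.
\item[(S)] $H$ is smooth, and for each $k\ge1$ its partial derivatives of order $k$ are bounded in absolute value by $A_kN$.
\end{itemize}
The admissible function $K$ and the constants $A\ge1$ and $A_k$ do not depend on $N$.
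The algorithm knows neither them nor $h$.

\subsection{Singular Models}
Write $S_t=\{K\le t\}$, and let $|\cdot|$ denote the volume of a set.
Unless $\{K=0\}$ has positive volume, resolution of singularities gives
\begin{align}\label{eq:volume}
|S_t|\asymp v(t):=t^\lambda\log^{m-1}(e/t)\qquad(0<t\le1),
\end{align}
where $\lambda>0$ and $1\le m\le d$.
Here $-\lambda$ is the largest pole of the zeta function $\int K^z d\theta$, and $m$ is its order \cite{watanabe}.
When $m>1$, the posterior is spread over about $(\log N)^{m-1}$ regions of different shapes.
For example, if $K=\theta_1^2\theta_2^2$, these regions are the dyadic rectangles of area about $N^{-1/2}$ with a corner at the origin.

\subsection{Sequential Exchange Monte Carlo}
SEMC lowers the temperature one level at a time and uses the stored samples of the previous level as exchange candidates.
A constant exchange rate corresponds asymptotically to geometrically spaced temperatures \cite{nagata2008}.
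Following \cite{nagata2024}, SEMC extrapolates the step size of each coordinate as a power of the inverse temperature.
We retain the sequential structure and the power law, but apply the latter to polynomial coordinates fitted to the previous samples.

\section{Sequential Whitening Monte Carlo}
The only input besides $d$, $N$, and $H$ is an integer $n$, which sets the computational budget.
All ties are broken by fixed Borel rules.

\subsection{Proposal Distribution}
Fix a degree $D\ge1$.
Let $\cP_j$ be the space of polynomials of degree at most $D$ in $\theta_1,\dots,\theta_j$, and put $M=\dim\cP_d$.
A \emph{system} $\Sigma$ consists of an inner product on each $\cP_j$.
Points $z_1,\dots,z_M$ define the system $\|P\|_\Sigma^2=\sum_iP(z_i)^2$, provided that this form is positive definite on $\cP_d$.
The \emph{whitening map} $\mathbf P=(P_1,\dots,P_d)$ of a system is given by
\begin{align}
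P_j\in\operatorname{argmax}\{\|\partial_jP\|_\Sigma:\ P\in\cP_j,\ \|P\|_\Sigma=1\}.
\end{align}
For $D=1$, the polynomial $P_j$ is the normalized residual of the regression of $\theta_j$ on the preceding coordinates.

To propose a point, draw independent standard normal variables $\zeta_j$ and solve $P_j(\theta)=\zeta_j$ for $\theta_j$, in the order $j=1,\dots,d$.
Each simple real root is selected with probability $1/D$, and the draw fails with the remaining probability.
With $\varphi$ the standard normal density, the proposal has the subprobability density
\begin{align}\label{eq:proposal}
q_\Sigma(\theta)=\prod_{j=1}^dD^{-1}|\partial_jP_j(\theta)|\,\varphi(P_j(\theta)).
\end{align}

\subsection{Algorithm}
\paragraph{Sequential stage.}
Let $L=\lfloor\log_2N\rfloor$ and $\beta_l=2^l/N$.
A \emph{type} is a triple $(D,c,y)$ with $D,c\in\{1,\dots,n\}$ and $y\in k^{-1}\{0,\dots,n\}^d$ for some $k\in\{1,\dots,n\}$.
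Its step sizes are $\sigma_{l,j}=(N\beta_l)^{-y_j}$.
For every type, set $X_0=[0,1]^d\cap n^{-1}\mathbb Z^d$ and perform the following steps for $l=1,\dots,L$.
\begin{enumerate}
\item For every system defined by $M$ points of $X_{l-1}$, form the \emph{tube}
\begin{align}
\cT=\{\theta\in[0,1]^d:\ |P_j(\theta)|\le c,\ \ c^{-1}\le\sigma_{l,j}|\partial_jP_j(\theta)|\le c\ \text{ for all }j\}.
\end{align}
Its \emph{nodes} are the points $\theta\in\cT$ with $\mathbf P(\theta)\in n^{-1}\mathbb Z^d$.
\item Evaluate $H$ at all nodes, and let $H_{\min}$ be the smallest of these values.
Call a node \emph{low} if $\beta_l(H-H_{\min})\le c$.
\item Examine the tubes in turn.
Keep a tube if at least $c^{-d-1}n^d$ of its low nodes lie outside the tubes already kept at this level.
Stop if $n$ tubes have been kept.
\item Let $X_l$ consist of $X_0$ and the low nodes of the kept tubes.
\end{enumerate}
A tube has at most $(3n^3)^d$ nodes, so $X_l$ has at most $(5n^4)^d$ points.
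Collect the systems defined by $M$ points of $X_L$, over all types, in one list.
Its length is at most $B=(5n^4)^{d(n+1)^d+d}$, which does not depend on $N$.

\paragraph{Interpolation between systems.}
For systems of equal degree, apply the matrix geometric mean
\begin{align}
\Sigma\#_t\Sigma'=\Sigma^{1/2}(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})^t\Sigma^{1/2}
\end{align}
to the Gram matrices on each $\cP_j$.
Choose independently and uniformly $k\in\{1,\dots,d\}$, systems $\Sigma^1,\dots,\Sigma^k$ from the list, and $t_2,\dots,t_k\in\{0,1/L,\dots,1\}$.
Then draw from $q_\Sigma$, where
\begin{align}\label{eq:mean}
\Sigma=(\cdots(\Sigma^1\#_{t_2}\Sigma^2)\cdots)\#_{t_k}\Sigma^k.
\end{align}
The draw fails if the degrees differ.
Denote the resulting mixture density by $q$.
It is a deterministic function of $H$.

\paragraph{Slices and weights.}
For $I\subset\{1,\dots,d\}$ and $a\in[0,1]^I$, apply the preceding construction in dimension $d-\#I$ to the slice $\{\theta_I=a\}$, and call the result $q_{I,a}$.
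If $I$ contains all coordinates, put $q_{I,a}=1$.
Choosing $I$ and $a$ uniformly and then drawing from $q_{I,a}$ gives the density
\begin{align}
\bar q(\theta)=2^{-d}\sum_Iq_{I,\theta_I}(\theta_{I^c})\ \ge\ 2^{-d}\qquad(\theta\in[0,1]^d).
\end{align}
Make $T=nB^d$ independent draws $\theta^i$ and assign the weights $w_i=e^{-H(\theta^i)}/\bar q(\theta^i)$.
The denominator is computed by running the construction on each slice through $\theta^i$.
Failed draws and draws outside the cube have weight zero.
The outputs are $\hat Z=T^{-1}\sum_iw_i$, $\hat F=-\log\hat Z$, and a point $\hat\theta$ selected in proportion to the weights.
If all weights vanish, $\hat\theta$ is arbitrary.

\subsection{Reusing Evaluations for Smooth Energies}
The \emph{smooth variant} changes only Step 2, and only for $l>n$.
At each level $l_*\in\{n,2n,4n,\dots\}$ below $L$, and for each $z\in X_{l_*}$, interpolate $H$ on the rectangle
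\begin{align}
[0,1]^d\cap\{|\theta-z|_\infty\le2^{-l_*/c}\}
\end{align}
by a tensor-product polynomial, using $3c$ equally spaced points per coordinate.
At the levels $l_*<l\le2l_*$, use these interpolants in place of $H$, and ignore the nodes that lie in none of the rectangles.
The final weights use the true $H$.

\subsection{Theoretical Validity}
Below, $C(d,n)$ denotes a constant that depends only on $d$ and $n$.

\begin{theorem}\label{thm:rough}
Fix an admissible $K$ and $A\ge1$.
SWMC uses at most $C(d,n)\log N$ evaluations of $H$ and $C(d,n)(\log N)^d$ other operations.
Under \textup{(R)}, we have $\mathbb E\hat Z=Z$, the total variation distance between the law of $\hat\theta$ and $\pi$ is at most $\mathbb E|\hat Z/Z-1|$, and
\begin{align}\label{eq:main}
\lim_{n\to\infty}\ \sup_{N\ge4}\ \sup_H\ \mathbb E|\hat Z/Z-1|=0,
\end{align}
where $H$ ranges over the energies satisfying \textup{(R)}.
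In particular, $\hat F-F\to0$ in probability as $n\to\infty$, uniformly in $N$ and $H$.
\end{theorem}

\begin{theorem}\label{thm:smooth}
Fix also $(A_k)_{k\ge1}$.
For energies satisfying \textup{(R)} and \textup{(S)}, the smooth variant has the same guarantees and uses at most $C(d,n)\log\log N$ evaluations.
\end{theorem}

Thus, for a given model and accuracy, one value of $n$ serves every $N$.
The next theorem shows that no algorithm has a smaller order on every model, even if its constants may depend on the model.

\begin{theorem}\label{thm:lower}
Let $d\ge1$, and consider any randomized algorithm that makes at most $r(N)$ evaluations and returns a point.
In each of the following cases, there are a fixed $K$ and energies $H_N$ for which the total variation distance between the output law and $\pi$ tends to $1$ along $N=4^\ell$.
\begin{enumerate}
\item[(a)] $r(N)\le\frac1{40}\log_2N$ for large $N$. Here $K=|\theta-a|^2$, and $H_N$ satisfies \textup{(R)} with $A=4d$.
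\item[(b)] $r(N)\le\frac12\log\log N$ for large $N$. Here $K$ is analytic and strongly convex, and $H_N-NK$ is constant in $\theta$.
\end{enumerate}
\end{theorem}

\paragraph{Sketch of proof.}
Almost all of the posterior mass lies in regions that shrink to a point within some coordinate slice.
These regions are indexed by a direction in an $(m-1)$-dimensional simplex.
On them, polynomials of bounded degree have a scaling limit.
Local semialgebraic approximation shows that, for large $D$, the Jacobian of the whitening map is comparable to the reciprocal of the volume of the region.
For a rational direction, one of the enumerated types has the correct step sizes.

The main estimate states that $k$ tubes of this type cover only $O(\log^d(2k))$ times as much low-energy volume as one region.
Step 3 therefore keeps boundedly many tubes and never loses the region.
Geometric means then recover almost all of the $(\log N)^{m-1}$ shapes from finitely many rational directions, without further evaluations.
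The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

\section{Bayesian Inference in Materials Science}
Let $f(\theta)$ be the vector of model intensities at a fixed finite set of measurement points.
In spectral deconvolution, its entries are sums of peaks $a_k\exp(-b_k(x-\mu_k)^2/2)$.
We restrict the parameters to a bounded box and rescale it to $[0,1]^d$.
Suppose that averaging $N$ scans gives the data $f(\theta^*)+\zeta/\sqrt N$, where $\theta^*$ lies in the box and $\zeta$ is standard normal.
With $K=|f-f(\theta^*)|^2$, the error function satisfies
\begin{align}
\tfrac14NK-\tfrac12|\zeta|^2\ \le\ NE=\tfrac12\bigl|\sqrt N(f(\theta^*)-f)+\zeta\bigr|^2\ \le\ NK+|\zeta|^2.
\end{align}
For a smooth positive prior, (R) and (S) therefore hold with constants that depend only on the model and on a bound for $|\zeta|$.
By Theorem~\ref{thm:smooth}, $O(\log\log N)$ evaluations give any fixed accuracy, with probability as close to one as desired over the data.
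The model may contain any fixed number of redundant peaks, and no identifiability assumption is needed.

Theorem~\ref{thm:rough} covers further cases.
A gamma prior with rational shape $\eta$ on an interval $[0,a_{\max}]$ becomes bounded above and below under the semialgebraic substitution $a=a_{\max}u^{1/\eta}$.
The function $f$ may also contain absolute values and maxima, as in a ReLU network.

\section{Discussion}
The results support the power-law step sizes of SEMC, with two qualifications.
Our construction applies the law to fitted polynomial coordinates, which remove nonlinear correlations.
When $m>1$, it also uses a family of exponents, because no single shape carries a fixed share of the posterior.
We make no claim about the cost of SEMC itself.

The two theorems separate the roles of geometry and precision.
Condition (R) fixes only the order of magnitude of $H-h$, so finite differences and interpolation of $H$ are uninformative.
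Even so, the geometry can be learned at bounded cost per halving of the temperature.
The lower bound in Theorem~\ref{thm:lower}(a) uses a rounded energy, and Theorem~\ref{thm:smooth} shows that some such loss of smoothness is necessary.

The limitations are substantial.
The constant $C(d,n)$ is enormous because the algorithm enumerates types and subsets.
The required $n$ depends on the model, and we give neither a bound for it nor a stopping rule.
This dependence is why our results do not conflict with the worst-case bounds of \cite{holzmuller}.
Growing dimension, unbounded parameter spaces, and discrete variables are not covered.

\section{Conclusion and Future Work}
For a fixed admissible model, we showed that posterior sampling and free energy estimation to fixed accuracy need only $O(\log N)$ evaluations under (R), and $O(\log\log N)$ under (R) and (S).
Both orders are optimal for sampling over these classes.
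Future work includes replacing the enumeration by estimated exponents, testing the proposal \eqref{eq:proposal} within SEMC, and quantifying the dependence on the accuracy.

\appendix
\section{Theoretical Proof for Sequential Whitening Monte Carlo}\label{app:upper}
Constants denoted by $C$ or implied by $\asymp$ may depend on the model and on quantities already fixed.
They never depend on $n$, $N$, $l$, $\xi$, or $H$.

\subsection{Geometric Tools}
``Definable'' means globally subanalytic.
Admissible functions are definable.
We use the following published results.
\begin{itemize}
\item[(T1)] Definable sets admit finite cell decompositions, as do semialgebraic sets within their own class.
The finite members of a definable family have bounded cardinality, and discrete definable sets are finite.
A positive definable function of $t$ is comparable to a power of $t$ as $t\to0$.
Continuous definable maps on compact sets are H\"older \cite{dries}.
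\item[(T2)] If $Y$ ranges over a definable family of subsets of a fixed cube in $\mathbb R^d$, then $\#(Y\cap n^{-1}\mathbb Z^d)=n^d|Y|+O(n^{d-1})$ uniformly \cite{barroero}.
\item[(T3)] A compact subanalytic set of dimension $d$ is the analytic image of a compact $d$-dimensional analytic manifold \cite{bierstone}.
Locally, finitely many nonzero analytic functions can be made monomials times units, together with the Jacobian, by a proper analytic modification \cite[Chapter 2]{watanabe}.
\end{itemize}
Suppose that $|\{K=0\}|=0$.
Apply (T3) to the graph of $K$, and discard the components whose projection to $[0,1]^d$ has identically zero Jacobian.
Monomialize $K$ and this Jacobian, and split the charts into orthants.
We obtain finitely many maps $g:[0,1]^d\to[0,1]^d$, analytic near the cube, whose images cover it up to a null set, with
\begin{align}\label{eq:resolution}
K\circ g\asymp u^\kappa,\qquad|\det\nabla g|\asymp u^\tau
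\end{align}
for nonnegative integer vectors $\kappa,\tau$.
Their fibers in $(0,1)^d$ are discrete and hence have bounded cardinality.
Integrating the monomials gives \eqref{eq:volume}.
Here $\lambda$ is the minimum of $(\tau_i+1)/\kappa_i$ over all charts and coordinates, and $m$ is the largest number of coordinates attaining it in one chart.

A \emph{box of widths} $\rho\in(0,1]^d$ is a nonempty set of the form
\[
\{\theta:\ f_j^-(\theta_{<j})<\theta_j<f_j^+(\theta_{<j})\text{ for all }j\},\qquad\rho_j/2<f_j^+-f_j^-\le\rho_j.
\]
Its volume lies between $2^{-d}\prod_j\rho_j$ and $\prod_j\rho_j$.

\begin{lemma}[Decomposition into boxes]\label{lem:boxes}
Let $(Y_t)$ be a definable family of subsets of $[0,1]^d$.
There are finitely many definable families $Y^i_{t,\rho}\subset Y_t$, each member being empty or a box of widths $\rho$, such that the members with all $\rho_j\in\{1,\frac12,\frac14,\dots\}$ cover $Y_t$ up to a null set.
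The same holds for semialgebraic families.
\end{lemma}

\begin{proof}
By cell decomposition, $Y_t$ is, up to a null set, a union of boundedly many bands $f^-(\theta_{<d})<\theta_d<f^+(\theta_{<d})$.
The subsets of their bases on which $\rho_d/2<f^+-f^-\le\rho_d$ form definable families with parameter $(t,\rho_d)$.
Apply induction on $d$ to these families.
\end{proof}

\subsection{Scaling of Polynomials near a Singular Point}
In this subsection and the next, $d$ is the dimension of a slice.
We assume that $K$ is admissible and that $|S_t|\le Cv(t)$ for $t\le1$, with $v$ as in \eqref{eq:volume}.
We also assume that we are given a \emph{point chart}.
This is a map $G(u,b)$ from $[0,1]^m\times[0,1]^{d-m}$ to $[0,1]^d$, analytic near its domain, such that
\begin{align}\label{eq:chart}
G(0,b)\equiv\theta^0,\qquad K\circ G\asymp\prod_{i=1}^mu_i^{\kappa_i},\qquad|\det\nabla G|\asymp\prod_{i=1}^mu_i^{\lambda\kappa_i-1},
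\end{align}
where $\kappa_i$ and $\lambda\kappa_i$ are positive integers.

For $\xi\in[0,\infty)^m$, put $|\xi|=\sum_i\xi_i$ and
\[
G_\xi(u,b)=G(2^{-\xi_1/\kappa_1}u_1,\dots,2^{-\xi_m/\kappa_m}u_m,b),\qquad Q(\xi)=G_\xi([0,1]^d).
\]
Write $\|P\|_\xi=\sup_{Q(\xi)}|P|$.
The fibers of $G$ in the open cube have bounded cardinality, so
\begin{align}\label{eq:cell}
|Q(\xi)|\asymp2^{-\lambda|\xi|},\qquad|G_\xi(Y)|\le C|Y||Q(\xi)|,\qquad K\le C2^{-|\xi|}\text{ on }Q(\xi).
\end{align}
Let $\Delta=\{\alpha\in[0,1]^m:|\alpha|=1\}$.

\begin{lemma}[Power laws]\label{lem:scaling}
Let $\alpha^0\in\Delta$ have rationally independent coordinates.
There are a degree $D$, a neighborhood $\cU$ of $\alpha^0$ in $\Delta$, and $\nu>0$ such that the following hold whenever $|\xi|$ is large and $\xi/|\xi|\in\cU$.
\begin{enumerate}
\item[(a)] Each $\cP_j$ has a fixed basis $(\Phi_i)$ and fixed linear forms $(\omega_i)$ with
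$\|\sum_ic_i\Phi_i\|_\xi^2\asymp\sum_ic_i^24^{-\omega_i(\xi)}$.
\item[(b)] For $0\ne P\in\cP_d$ and $\delta>0$, the subset of $Q(\xi)$ on which $|P|\le\delta\|P\|_\xi$ has volume at most $C(\delta+2^{-\nu|\xi|})^\nu|Q(\xi)|$.
\item[(c)] The operator norm $\mu_j$ of $\partial_j$ on $(\cP_j,\|\cdot\|_\xi)$ satisfies $\mu_j\asymp2^{s_j(\xi)}$.
The $s_j$ are linear forms with rational coefficients, nonnegative on $\cU$, and $\sum_js_j(\xi)=\lambda|\xi|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $l=|\xi|$, and restrict to $\xi_i\ge\alpha_i^0l/2$.
Then $Q(\xi)$ lies within distance $C2^{-\gamma l}$ of $\theta^0$ for some $\gamma>0$.

\emph{Choice of $D$.}
In the composition defining $K$, replace each analytic map by a Taylor polynomial at the input that it receives from $\theta^0$.
The result $\widetilde K$ is semialgebraic.
The original maps are locally H\"older and the Taylor polynomials are locally Lipschitz.
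A sufficiently high Taylor order therefore gives $|K-\widetilde K|\le C|\theta-\theta^0|^{1/\gamma}$ near $\theta^0$.
With suitable constants, the sets
\[
\widetilde S_l=\{\theta\in[0,1]^d:\ |\theta-\theta^0|\le C2^{-\gamma l},\ \widetilde K\le C2^{-l}\}
\]
satisfy $Q(\xi)\subset\widetilde S_l\subset S_{C'2^{-l}}$, and they belong to one semialgebraic family.
Decompose them by Lemma~\ref{lem:boxes}.
The graph of each lower boundary $f_j^-$ has empty interior in $\mathbb R^j$ and is described by polynomials of bounded degree.
It thus lies in the zero set of a nonzero polynomial of bounded degree.
Let $D\ge1$ be such a bound.

\emph{Proof of (a).}
Expand $P\circ G=\sum_eu^e\phi_e(b)$ near $u=0$.
Define the order of $P\ne0$ as the least value of $\sum_ke_k\alpha_k^0/\kappa_k$ among the exponents with $\phi_e\not\equiv0$.
It is finite because $\det\nabla G\not\equiv0$, and rational independence makes the minimizing exponent unique.
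Choose a basis $(\Phi_i)$ of $\cP_j$ adapted to the filtration by order.
Its leading terms $u^{e^i}\phi^i(b)$ are linearly independent.
Put $\omega_i(\xi)=\sum_ke^i_k\xi_k/\kappa_k$.

Truncate the expansions at a sufficiently high degree.
The finitely many strict inequalities between the exponents persist on a neighborhood $\cU$ of $\alpha^0$.
Hence, uniformly on the cube,
\begin{align}\label{eq:limit}
2^{\omega_i(\xi)}\Phi_i\circ G_\xi=u^{e^i}\phi^i(b)+O(2^{-\nu l}).
\end{align}
Linear independence of the limits proves (a).

\emph{Proof of (b).}
Let $f$ have supremum norm one in the span of these limits.
At every point of the cube, some directional derivative of $f$, possibly of order zero, is nonzero.
This persists for nearby functions and points.
On an interval where a $k$th derivative is bounded away from zero, the set $\{|f|\le\delta\}$ has length $O(\delta^{1/k})$.
Compactness and Fubini's theorem therefore give $|\{|f|\le\delta\}|\le C\delta^\nu$ uniformly in $f$, after decreasing $\nu$.
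Now use \eqref{eq:limit} and \eqref{eq:cell}.

\emph{Proof of (c).}
By (a), $\mu_j$ is comparable to the largest $2^{\omega_i(\xi)-\omega_k(\xi)}$ over the pairs for which $\Phi_k$ occurs in $\partial_j\Phi_i$.
Distinct rational linear forms take distinct values at $\alpha^0$.
After shrinking $\cU$, one form $s_j$ attains the maximum throughout.
It is nonnegative because the polynomial $\theta_j$ shows that $\mu_j\ge1$.

Choose $P_j\in\cP_j$ with $\|P_j\|_\xi=1$ and $\|\partial_jP_j\|_\xi=\mu_j$.
By (b), the Jacobian $\prod_j|\partial_jP_j|$ is at least $C^{-1}\prod_j\mu_j$ on half of $Q(\xi)$.
The triangular map $(P_j)$ sends $Q(\xi)$ into $[-1,1]^d$, and each value has at most $D^d$ preimages with nonzero Jacobian.
The area formula gives $\prod_j\mu_j\le C2^{\lambda l}$.

For the converse, the dyadic boxes of $\widetilde S_l$ with some width below $2^{-(\lambda+1)l}$ have total volume $o(|Q(\xi)|)$.
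There are $O(l^d)$ other boxes, so one of them, $Y$, satisfies $|Y\cap Q(\xi)|\ge C^{-1}l^{-d}|Q(\xi)|$.
Its widths obey $\prod_j\rho_j\le2^d|\widetilde S_l|\le Cl^{m-1}2^{-\lambda l}$.
Let $0\ne P\in\cP_j$ vanish on the graph of its lower boundary $f_j^-$.
For $\theta\in Y\cap Q(\xi)$, Taylor expansion in $\theta_j$ gives
\[
|P(\theta)|\le\sum_{k\ge1}\frac{\rho_j^k}{k!}|\partial_j^kP(\theta)|\le(e^{\rho_j\mu_j}-1)\|P\|_\xi.
\]
By (b), this forces $\rho_j\mu_j\ge l^{-C}$.
Consequently $\prod_j\mu_j\ge l^{-C}2^{\lambda l}$.
We have shown that $\sum_js_j(\xi)=\lambda l+O(\log l)$, and homogeneity gives equality.
\end{proof}

Call a system \emph{$\Lambda$-adapted to $\xi$} if its norm on each $\cP_j$ is within a factor $\Lambda$ of $\|\cdot\|_\xi$.

\begin{lemma}[Whitening]\label{lem:white}
In the setting of Lemma~\ref{lem:scaling}, fix $\Lambda$ and $\eta>0$.
There is $c_0$ such that, for large $|\xi|$, the whitening map of every $\Lambda$-adapted system satisfies
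\[
|P_j|\le c_0,\qquad c_0^{-1}\le2^{-s_j(\xi)}|\partial_jP_j|\le c_0\qquad(1\le j\le d)
\]
on $Q(\xi)$ outside a set of volume at most $\eta|Q(\xi)|$.
\end{lemma}

\begin{proof}
Equivalence of the norms gives $\|P_j\|_\xi\le\Lambda$ and $\|\partial_jP_j\|_\xi\asymp\mu_j$.
Apply Lemma~\ref{lem:scaling}(b) to each $\partial_jP_j$.
\end{proof}

\subsection{Analysis of the Sequential Stage}
\begin{lemma}[Unions of tubes]\label{lem:union}
Fix $A'>0$ and a type with $\sum_jy_j=\lambda$.
Any union $W$ of $k\ge1$ tubes at level $l$ satisfies
\[
|W\cap S_{A'2^{-l}}|\le C2^{-\lambda l}\log^d(2k).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:boxes} to $(S_t)$.
The supremum of $\prod_j\rho_j$ over all its nonempty boxes, with real widths, is a definable function of $t$ bounded by $Cv(t)$.
It is comparable to a power of $t$ by (T1), so it is in fact at most $Ct^\lambda$.
Thus every box $Y$ of $S_{A'2^{-l}}$ has $|Y|\le\prod_j\rho_j\le C2^{-\lambda l}$.

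For fixed $\theta_{<j}$, the $j$th conditions defining a tube restrict $\theta_j$ to a set of length at most $2Dc^2\sigma_{l,j}$.
If $Y$ has widths $\rho_j=2^{-r_j}$, iterated integration gives
\[
|\cT\cap Y|\le C\prod_j\min(\sigma_{l,j},\rho_j)
=C\Bigl(\prod_j\sigma_{l,j}\rho_j\Bigr)^{1/2}2^{-\|r-ly\|_1/2}
\le C2^{-\lambda l}2^{-\|r-ly\|_1/2}.
\]
There are boundedly many boxes for each $r$.
The volume in question is therefore at most
\[
C2^{-\lambda l}\sum_{r\in\mathbb Z^d}\min\{1,k2^{-\|r-ly\|_1/2}\}\le C2^{-\lambda l}\log^d(2k).\qedhere
\]
\end{proof}

\begin{lemma}[Tracking a direction]\label{lem:track}
Take $D$ and $\cU$ from Lemma~\ref{lem:scaling}, let $\alpha\in\cU$ be rational, and put $y_j=s_j(\alpha)$.
There are $c,\Lambda,l_0,n_0$ such that, under \textup{(R)}, for $n\ge n_0$ and $l_0\le l\le L$, the set $X_l$ of type $(D,c,y)$ contains $M$ points whose system is $\Lambda$-adapted to $l\alpha$.
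Under \textup{(R)} and \textup{(S)}, the same holds for the smooth variant.
\end{lemma}

\begin{proof}
The sets $Q_l=Q(l\alpha)$ decrease with $l$.
By Lemma~\ref{lem:scaling}(b), we can fix $\delta\in(0,1)$ such that, for large $l$ and every $P\in\cP_d$, the set
\[
Q_l(P)=\{\theta\in Q_l:|P(\theta)|\ge\delta\|P\|_{l\alpha}\}
\]
has volume at least $\frac34|Q_l|$.
We prove by induction that
\begin{align}\label{eq:invariant}
X_l\cap Q_l(P)\ne\emptyset\qquad\text{for every }P\in\cP_d.
\end{align}
This suffices, by the usual extraction of Fekete points \cite{calvi}.
Indeed, choose $M$ points $z_i\in X_l\cap Q_l$ that maximize the absolute Vandermonde determinant, which is nonzero by \eqref{eq:invariant}.
Their Lagrange polynomials are bounded by one on $X_l\cap Q_l$.
Hence $\delta\|P\|_{l\alpha}\le\sum_i|P(z_i)|$, and we may take $\Lambda=\sqrt M/\delta$.
Note that $\Lambda$ does not depend on $c$.

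We choose $l_0$, then $c$, then $k_0$ below, and finally $n_0$.
For a fixed large $l_0$, (T2) shows that $X_0\subset X_{l_0}$ gives \eqref{eq:invariant} at level $l_0$ when $n$ is large.

For the induction, we need to count nodes.
Let $Y\subset\cT$ vary in a fixed definable family, and let $\mathcal N(Y)$ be the number of nodes of $\cT$ in $Y$.
The function $\zeta\mapsto\#(Y\cap\mathbf P^{-1}(\zeta))$ is definable, is bounded by $D^d$, and vanishes outside $[-c,c]^d$.
Applying (T2) to its level sets and using the area formula, we obtain
\begin{align}\label{eq:count}
c^{-d}2^{\lambda l}|Y|-C/n\ \le\ n^{-d}\mathcal N(Y)\ \le\ c^d2^{\lambda l}|Y|+C/n.
\end{align}
We use this only for Boolean combinations of $Q_l$, $Q_l(P)$, $S_t$, and boundedly many tubes.
These lie in fixed definable families, with the scales and the polynomial coefficients as parameters.

Assume \eqref{eq:invariant} at level $l-1$.
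By Lemma~\ref{lem:scaling}(a), the norms at $(l-1)\alpha$ and $l\alpha$ are comparable.
For large $c$, Lemma~\ref{lem:white} thus provides a tube $\cT^*$ in Step 1 with $|Q_l\setminus\cT^*|\le\frac14|Q_l|$.
It has a node in $Q_l$ by \eqref{eq:count}.
By (R) and $\beta_l\le1$, we have $\beta_l(H-h)\ge2^lK/A-A$ everywhere and $\beta_l(H-h)\le C_1$ on $Q_l$.
Take $c\ge C_1+A+2$ and $A'=A(c+C_1+A+2)$.
Then
\begin{align}\label{eq:low}
\text{every node in $Q_l$ is low, and every low node lies in $S_{A'2^{-l}}$.}
\end{align}
This remains true if the values of $\beta_lH$ have errors at most one and some nodes outside $Q_l$ are ignored.

That observation covers the smooth variant.
Take $c>\max_i\kappa_i/\alpha_i$, and let $l_*<l\le2l_*$ with $l_*\ge n$ as in Section 3.3.
By induction, $X_{l_*}$ has a point in $Q_{l_*}$.
For large $n$, the rectangle of this point contains $Q_{l_*}\supset Q_l$.
By (S), the interpolation error on every rectangle is at most $CN2^{-3l_*}$.
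Its product with $\beta_l$ is at most $C2^{-n}\le1$.

Choose $k_0$ with $\frac12c^{-2d-1}k_0>C\log^d(2k_0)$, where $C$ is the constant of Lemma~\ref{lem:union}.
By \eqref{eq:count} and \eqref{eq:low}, for large $n$ each of the first $k_0$ kept tubes adds volume at least $\frac12c^{-2d-1}2^{-\lambda l}$ within $S_{A'2^{-l}}$.
Hence fewer than $k_0$ tubes are kept, and for $n\ge k_0$ every tube is examined.

Let $W$ be the union of the kept tubes.
If $\cT^*$ was rejected, \eqref{eq:count} and \eqref{eq:low}, applied at the time of rejection, give
\[
|(Q_l\cap\cT^*)\setminus W|\le2c^{-1}2^{-\lambda l}\le\tfrac14|Q_l|,
\]
provided that $c$ was chosen large enough.
If $\cT^*$ was kept, the left side is zero.
In both cases $|Q_l\cap W|\ge\frac12|Q_l|$.
For each $P$, some kept tube therefore meets $Q_l(P)$ in volume at least $|Q_l|/(4k_0)$.
By \eqref{eq:count}, it has a node there when $n$ is large.
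This node is low and so belongs to $X_l$, which proves \eqref{eq:invariant}.
\end{proof}

\begin{lemma}[Coverage of a point chart]\label{lem:cover}
Fix $R\ge1$.
As $n$ and $N$ tend to infinity in any manner, the set of points of $G([0,1]^d)\cap S_{R/N}$ at which
\[
q(\theta)<\frac1{\sqrt n\,B^d\,v(1/N)}
\]
has volume $o(v(1/N))$, uniformly over the energies allowed in Lemma~\ref{lem:track}.
\end{lemma}

\begin{proof}
By \eqref{eq:chart}, there is a fixed integer $R'$ such that $G([0,1]^d)\cap S_{R/N}$ is covered by the sets $Q(\xi)$ with nonnegative integer $\xi$ and $|\xi|=L-R'$.
There are $O(L^{m-1})$ such sets, each of volume $O(N^{-\lambda})$.

Fix $\eta>0$.
Almost every point of $\Delta$ has rationally independent coordinates.
Such a point lies in the interior of a simplex with rational vertices that is contained in its neighborhood $\cU$.
Finitely many of these simplices cover all but a fraction $\eta$ of $\Delta$.
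(For $m=1$, $\Delta$ is a single point.)
For large $N$, the sets $Q(\xi)$ whose direction is not covered have total volume at most $C\eta v(1/N)$.

Let $\xi/|\xi|$ lie in one of the simplices, with vertices $\alpha^1,\dots,\alpha^m$.
By Lemma~\ref{lem:track}, the final list contains systems $\Sigma^i$ of a common degree that are adapted to $L\alpha^i$.
In the bases of Lemma~\ref{lem:scaling}(a), their Gram matrices are comparable, as quadratic forms, to $\operatorname{diag}_k(4^{-\omega_k(L\alpha^i)})$.
The geometric mean is invariant under changes of basis, homogeneous, and monotone in both arguments \cite{kubo}.
On diagonal matrices, it interpolates the logarithms linearly.
Thus the system \eqref{eq:mean}, with $m$ factors, is comparable to $\operatorname{diag}_k(4^{-\omega_k(\xi')})$, where $\xi'$ is the corresponding iterated convex combination of the $L\alpha^i$.

Some choice of $t_2,\dots,t_m$ on the grid of spacing $1/L$ gives $\xi'=\xi+O(1)$.
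The resulting system is $\Lambda'$-adapted to $\xi$ for a constant $\Lambda'$.
By Lemma~\ref{lem:white}, Lemma~\ref{lem:scaling}(c), and \eqref{eq:proposal}, its density is at least $N^\lambda/C_\eta$ on all but a fraction $\eta$ of $Q(\xi)$.
Its weight in the mixture is at least $d^{-1}B^{-d}(L+1)^{1-m}$.
Hence $q\ge1/(C'_\eta B^dv(1/N))$ outside a set of volume $C\eta v(1/N)$, with $C$ independent of $\eta$.
Eventually $\sqrt n\ge C'_\eta$, and $\eta$ was arbitrary.
\end{proof}

\subsection{Proof of Theorems \ref{thm:rough} and \ref{thm:smooth}}
\begin{proof}
\emph{Cost.}
The sequential stage is run a number of times that depends only on $d$ and $n$.
Each level uses at most $C(d,n)$ evaluations and operations.
The smooth variant evaluates $H$ only at the first $n$ levels and at no more than $1+\log_2L$ levels $l_*$.
Each mixture $q$ has at most $dB^d(L+1)^{d-1}$ terms.
This proves the cost bounds.

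\emph{Reduction to coverage.}
Since $\bar q>0$ on the cube, every Borel set $Y$ satisfies $\mathbb E[\hat Z\,1\{\hat\theta\in Y\}]=Z\pi(Y)$.
This proves unbiasedness and the total variation bound.
Let $\mathcal B=\{\pi>n^{3/4}B^d\bar q\}$.
Bounding the contribution of $\mathcal B$ by its mean and the remainder by its variance gives
\[
\mathbb E|\hat Z/Z-1|\le2\pi(\mathcal B)+(n^{3/4}B^d/T)^{1/2}=2\pi(\mathcal B)+n^{-1/8}.
\]
It suffices to prove $\pi(\mathcal B)\to0$ along every sequence $(n,N,H)$ with $n\to\infty$.

Condition (R) gives $\pi\le Ce^{-NK/A}/|S_{1/N}|$.
If $N$ is bounded or $|\{K=0\}|>0$, then $\pi$ is bounded and $\mathcal B$ is eventually empty.
Passing to subsequences, we may assume that $N\to\infty$ and that \eqref{eq:volume} holds.
Since $|S_{R/N}|\le CR^\lambda v(1/N)$ for $R\ge1$, the posterior mass outside $S_{R/N}$ tends to zero as $R\to\infty$, uniformly in $N$.
It remains to prove, for fixed $R$, that
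\begin{align}\label{eq:goal}
|\mathcal B\cap S_{R/N}|=o(v(1/N)).
\end{align}

\emph{Reduction to point charts.}
The charts \eqref{eq:resolution} in which fewer than $m$ coordinates attain $\lambda$ contribute $o(v(1/N))$ to $|S_{R/N}|$.
In any other chart, write $u=(u',u'')$, where $u'$ consists of the $m$ coordinates attaining $\lambda$.
Integrating over $u'$ shows that the points with $u''\in Y$ contribute at most
\[
Cv(1/N)\int_Y\prod_{i>m}u_i^{\tau_i-\lambda\kappa_i}\,du''.
\]
All exponents here exceed $-1$.
The analytic map $\psi(u'')=g(0,u'')$ has its maximal rank $r$ almost everywhere.
Given $\eta>0$, we may therefore discard volume $\eta v(1/N)$ and restrict $u''$ to a compact subset of $(0,1)^{d-m}$ on which the rank is $r$.

At a point $u''_0$ of this subset, choose $r$ coordinates $I$ for which $\psi_I$ has rank $r$.
Choose $d-m-r$ coordinates $b$ of $u''$ that complete $\psi_I$ to a local coordinate system.
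Then $(u',a,b)$, with $a=g_I(u)$, are analytic coordinates near $(0,u''_0)$.
Because $\psi$ has rank $r$, it depends on $a$ and not on $b$.
Restrict to $u'\in[0,\delta]^m$ and to small closed rectangles for $a$ and $b$, and rescale $u'$ and $b$ to unit cubes.
For each fixed $a$, we obtain a point chart \eqref{eq:chart} of the slice $\{\theta_I=a\}$, with constants uniform in $a$.

Finitely many such neighborhoods cover the compact subset at $u'=0$.
The remaining points have some $u'_i$ bounded away from zero and contribute $o(v(1/N))$.
It is thus enough to prove \eqref{eq:goal} within the image of one neighborhood.

\emph{Integration over the slices.}
Let $V_a(t)$ be the volume of $S_t$ in the slice $\{\theta_I=a\}$.
Since $\int V_a(t)\,da\le Cv(t)$, Fatou's lemma gives $\liminf_{t\to0}V_a(t)/v(t)<\infty$ for almost every $a$.
The restriction of $K$ to each slice under consideration is admissible.
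Hence $V_a$ is either bounded below or comparable to a power of $t$ times a power of $\log(e/t)$.
It follows that $V_a\le C(a)v$ for almost every $a$.

Lemma~\ref{lem:cover} applies to each such slice.
Outside its exceptional set, $\bar q\ge2^{-d}/(\sqrt nB^dv(1/N))$, because $B^d$ increases with $d$.
Since $\pi\le C/v(1/N)$, these points lie outside $\mathcal B$ for large $n$.
Therefore the slice volume of $\mathcal B\cap S_{R/N}$ within the point chart, divided by $v(1/N)$, tends to zero for almost every $a$.
This ratio is bounded uniformly in $a$ by \eqref{eq:chart}.
Dominated convergence, followed by $\eta\to0$, proves \eqref{eq:goal}.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}
In both parts of Theorem~\ref{thm:lower}, we choose $K$ at random, independently of $N=4^\ell$.
The posterior mass within distance $N^{-1/4}$ of its minimizer tends to one.
We show that the output lies within this distance with a probability that is summable in $\ell$, averaged over $K$.
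For almost every $K$, that probability then tends to zero, which proves the theorem.
By conditioning on its random numbers, we may assume that the algorithm is deterministic.
We may also assume that it makes exactly $r=r(N)$ evaluations.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $a$ be uniform on $[0,1]^d$, and put
\[
H_N(\theta)=N4^{-j(\theta)},\qquad j(\theta)=\min\{\ell,\lfloor-\log_2|\theta-a|_\infty\rfloor\}.
\]
Then (R) holds with $K=|\theta-a|^2$ and $A=4d$.

We count the possible sequences of answers.
The running maximum of $j$ has at most $\binom{\ell+r}{r}$ possible trajectories.
Suppose that its current value is $J$, attained at $\theta'$, and that the next query is $\theta$.
If $|\theta-\theta'|_\infty\ge2^{1-J}$, then $|\theta-a|_\infty/|\theta-\theta'|_\infty\in[\frac12,\frac32]$, which leaves at most three answers.
Otherwise $j(\theta)\ge J-2$, so the answer is either a new maximum or one of three values.
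As $r\le\ell/20$, the number of possible outputs is at most
\[
3^r\binom{\ell+r}{r}\le(63e)^{\ell/20}\le2^{2\ell/5}.
\]
The probability that $a$ lies within $N^{-1/4}=2^{-\ell/2}$ of one of them is at most $2\cdot2^{-\ell/10}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Put $x=\theta_1-\frac12$ and $f(x)=x^2+\epsilon\sum_{k\ge0}\zeta_kx^k$, with independent standard normal $\zeta_k$.
The series is almost surely analytic for $|x|<1$.
For a small fixed $\epsilon$, the event
\[
\mathcal A=\{1\le f''\le3\text{ on }[-\tfrac12,\tfrac12],\ |f'(0)|\le\tfrac14\}
\]
has positive probability.
On $\mathcal A$, the function $f$ has a unique minimizer $a$, and $f'(a)=0$.
Take $H_N=N(f(x)+\sum_{j\ge2}\theta_j^2)$ and $K=H_N/N-f(a)$.

Let $x_1,\dots,x_r$ be the queried values of $x$, and let $x_{r+1}$ be the value at the output.
The first $i-1$ answers determine $x_1,\dots,x_i$.
Given these answers, the sequence $(\zeta_k)$ is still standard Gaussian in the directions orthogonal to the observed linear functionals.
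The coefficient vector of $\prod_{k\le i}(x-x_k)$ is one such direction, and its Euclidean norm is at most $(3/2)^i$.
Consequently $f'(x_i)$ is conditionally Gaussian with standard deviation at least
\[
\epsilon(2/3)^i\prod_{k<i}|x_i-x_k|.
\]

Let $\delta=\exp(-(\log N)^{1/4})$ and $\delta_i=\delta^{3^i}$.
Suppose that $\mathcal A$ holds and that $i$ is the first index with $|x_i-a|\le\delta_i$.
Then $|f'(x_i)|\le3\delta_i$, and $|x_i-x_k|\ge\delta_k/2$ for all $k<i$.
The probability that these inequalities hold together is at most
\[
3^{i+1}\epsilon^{-1}\delta_i\Big/\prod_{k<i}\delta_k\ \le\ 3^{i+1}\epsilon^{-1}\delta^{3^i/2}.
\]
The sum over $i$ is $O(\delta)$, which is summable along $N=4^\ell$.
On $\mathcal A$ and outside these events, $r\le\frac12\log\log N$ gives
\[
|x_{r+1}-a|>\delta_{r+1}\ge\exp(-3(\log N)^{4/5})>N^{-1/4}
\]
for large $N$.
Drawing $f$ conditionally on $\mathcal A$ completes the proof.
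\end{proof}

\begin{thebibliography}{99}
\bibitem{nagata2012} K. Nagata, S. Sugita, and M. Okada. Bayesian spectral deconvolution with the exchange Monte Carlo method. \emph{Neural Networks} 28 (2012).
\bibitem{watanabe} S. Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.
\bibitem{hukushima} K. Hukushima and K. Nemoto. Exchange Monte Carlo method and application to spin glass simulations. \emph{J. Phys. Soc. Jpn.} 65 (1996).
\bibitem{delmoral} P. Del Moral, A. Doucet, and A. Jasra. Sequential Monte Carlo samplers. \emph{J. R. Stat. Soc. B} 68 (2006).
\bibitem{nabika} T. Nabika, K. Nagata, S. Katakami, M. Mizumaki, and M. Okada. Sequential exchange Monte Carlo: A sampling method for Bayesian data analysis without parameter tuning. arXiv:2502.17858.
\bibitem{han} R. Han, G. Iyer, and D. Slep\v{c}ev. Polynomial complexity sampling from multimodal distributions using sequential Monte Carlo. arXiv:2508.02763.
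\bibitem{agarwal} A. Agarwal, G. Iyer, A. Jameson, S. Son, and W. Wimmer. Convergence of Langevin AIS for multimodal distributions. arXiv:2604.17526.
\bibitem{son} S. Son. Rapid convergence of tempering chains to multimodal Gibbs measures. arXiv:2604.04823.
\bibitem{lefay} Y. Le Fay, N. Chopin, and M. Vihola. On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.
\bibitem{beskos} A. Beskos, G. Roberts, A. Thiery, and N. Pillai. Asymptotic analysis of the random-walk Metropolis algorithm on ridged densities. arXiv:1510.02577.
\bibitem{holzmuller} D. Holzm\"uller and F. Bach. Convergence rates for non-log-concave sampling and log-partition estimation. \emph{J. Mach. Learn. Res.} 26 (2025).
\bibitem{chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. \emph{Proc. FOCS} (2023).
\bibitem{parno} M. Parno and Y. Marzouk. Transport map accelerated Markov chain Monte Carlo. \emph{SIAM/ASA J. Uncertain. Quantif.} 6 (2018).
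\bibitem{sharp} D. Sharp, B. van Bloemen Waanders, and Y. Marzouk. Sampling through iterated approximation: Gradient-free and multi-fidelity Bayesian inference via transport. arXiv:2603.12448.
\bibitem{conrad} P. Conrad, Y. Marzouk, N. Pillai, and A. Smith. Accelerating asymptotically exact MCMC for computationally intensive models via local approximations. \emph{J. Amer. Statist. Assoc.} 111 (2016).
\bibitem{taubin} G. Taubin. Estimation of planar curves, surfaces, and nonplanar space curves defined by implicit equations with applications to edge and range image segmentation. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 13 (1991).
\bibitem{veach} E. Veach and L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. \emph{Proc. SIGGRAPH} (1995).
\bibitem{brent} R. Brent, S. Winograd, and P. Wolfe. Optimal iterative processes for root-finding. \emph{Numer. Math.} 20 (1973).
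\bibitem{nagata2008} K. Nagata and S. Watanabe. Asymptotic behavior of exchange ratio in exchange Monte Carlo method. \emph{Neural Networks} 21 (2008).
\bibitem{nagata2024} K. Nagata and Y. Mototake. Algebraic geometrical analysis of Metropolis algorithm when parameters are non-identifiable. arXiv:2406.00369.
\bibitem{dries} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84 (1996).
\bibitem{barroero} F. Barroero and M. Widmer. Counting lattice points and o-minimal structures. \emph{Int. Math. Res. Not.} (2014).
\bibitem{bierstone} E. Bierstone and P. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67 (1988).
\bibitem{calvi} J.-P. Calvi and N. Levenberg. Uniform approximation by discrete least squares polynomials. \emph{J. Approx. Theory} 152 (2008).
\bibitem{kubo} F. Kubo and T. Ando. Means of positive linear operators. \emph{Math. Ann.} 246 (1980).
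\end{thebibliography}
\end{document}
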